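# The Value of Data in Two-Stage Stochastic Programs with Transportation and Network Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Guan applied Wasserstein balls of radius $O(N^{-1/2})$ to facility location and unit commitment with $N$ observations. In dimension three or more, such balls generally miss the true distribution. We ask how large the radius must be for the optimal value to remain an upper confidence bound on the true cost, and how small the regret of any method can be. Throughout, demands are bounded and unmet demand carries a fixed unit penalty.

For capacitated facility location with $M$ candidate facilities and $m$ demand sites, both quantities have worst-case order $\sqrt{d/N}$, where $d=\min\{M,\ m\log 2M,\ m^2\}$. This holds for $N\ge d$, up to a factor $d^{o(1)}$ and powers of $\log N$. A radius $\mathrm{poly}(m)/\sqrt N$ suffices for any number of facilities. It also suffices for single-bus unit commitment over $m$ periods with any number of generators, given linear fuel costs and a bounded ratio of capacity to peak load.

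Intermediate nodes change the answer. For minimum-cost flow recourse with $m\ge5$ random demands, networks of unrestricted size, and arbitrary binary first-stage sets and costs, the worst-case order is exactly $N^{-2/m}$. This is also the order for arbitrary convex Lipschitz recourse.

*Key words:* two-stage stochastic programming; Wasserstein metric; sample complexity; facility location; network flows

# 1 Introduction

Many planning problems take the form

$$\text{(SP)}\qquad \min_{x\in X}\ F(x,\mathbb P),\qquad F(x,\mathbb P)=c(x)+\mathbb E_{\mathbb P}[\mathcal Q(x,\xi)].$$

Here $x$ opens facilities or commits generators, $\xi\in\mathbb R^m$ is a random demand, and $\mathcal Q(x,\xi)$ is the least cost of serving it. The distribution $\mathbb P$ is known only through $N$ observations.

Zhao and Guan [23] replaced $\mathbb P$ by the worst distribution in a Wasserstein ball around the empirical distribution. Their radius has order $N^{-1/2}$ and involves neither $m$ nor the size of the problem. They interpreted this rate as the value of data, and tested it on facility location and unit commitment. However, the concentration bound behind the radius [23, Proposition 1] cannot hold for $m\ge3$. If $\mathbb P$ has a density, its distance to the empirical distribution is at least of order $N^{-1/m}$ [11].

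A ball need not contain $\mathbb P$ to give a correct cost bound, so the question raised in [23] remains. Earlier work approaches it in three ways.

- The radius can be enlarged to order $N^{-1/m}$ [17]. This covers all problems, but converges slowly.
- Convexity of $\mathcal Q(x,\cdot)$ improves the order to $N^{-2/m}$ for $m\ge5$, through Bronshtein's entropy bound [7].
- The order $N^{-1/2}$ can be recovered with a problem-dependent constant, either asymptotically [5] or through the complexity of the loss class [12, 15]. With $M$ binary variables, counting decisions gives $\sqrt{M/N}$ [14]. General classes of objectives over integer sets are studied in [9].

These results do not show whether the *structure* of the recourse problem permits a root-$N$ radius independent of its size. We settle this for transportation and network flow recourse. With bounded demands and a fixed penalty for unmet demand, our contributions are the following.

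1. If the second stage pools units of bounded complexity and bounded total capacity, a radius of order $N^{-1/2}$ is valid regardless of the number of units. This covers single-bus unit commitment with ramp limits and linear fuel costs (Theorem 1).

2. For capacitated facility location, we determine the worst-case radius and the minimax regret. For $N\ge d=\min\{M,m\log 2M,m^2\}$, both are $\sqrt{d/N}$, up to $d^{o(1)}$ and powers of $\log N$ (Theorems 2 and 3). The lower bound holds for every method, with linear opening costs and no side constraints.

3. For network flow recourse of unrestricted size, with arbitrary binary first-stage sets and costs, the order is $N^{-2/m}$ for $m\ge5$. Networks with $O(N^{1+1/m})$ arcs already come arbitrarily close to this exponent (Theorem 4).

Several ingredients are borrowed. The upper bounds use Maurey's sampling argument [18] and Makovoz's refinement of it [16]. Related sampling arguments sparsify bipartite networks [2] and hypergraphs [8], and the game in Lemma 2 follows the existence proof for stable lotteries [10]. Induced matchings were used for communication lower bounds in [13], and were combined with parity gadgets in [3]. Lemma 3 is the classical local decoding of Reed–Muller codes [22]. The first network in the proof of Theorem 4 was suggested by Potechin's amortized branching programs [19].

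Section 2 sets up the framework. Section 3 proves the root-$N$ upper bounds. Sections 4 and 5 give the lower bounds for facility location and for networks, and Section 6 concludes.

# 2 Data-Driven Framework

We write $\log$ for the binary logarithm. The letters $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

## 2.1 Wasserstein Ball and Performance Criteria

The set $X$ is finite. The distribution $\mathbb P$ is supported on $\Omega=\prod_{j=1}^m[0,W_j]$, whose $\ell_1$-diameter is $B=\sum_jW_j$. The coordinates of $\xi$ may be dependent.

Let $\mathbb P_0$ be the empirical distribution of $N$ independent observations. Let $\mathcal D$ be the set of distributions on $\mathbb R^m_+$ within 1-Wasserstein distance $\theta$ of $\mathbb P_0$, for the $\ell_1$-norm. The data-driven problem is

$$\text{(DD-SP)}\qquad \min_{x\in X}\ c(x)+\sup_{\hat{\mathbb P}\in\mathcal D}\mathbb E_{\hat{\mathbb P}}[\mathcal Q(x,\xi)].$$

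We use three criteria.

- A radius is *valid* at level $\beta$ if, with probability at least $\beta$, the objective of (DD-SP) is at least $F(x,\mathbb P)$ for every $x\in X$.
- A radius *fails* on a sample if the optimal value of (DD-SP) is below that of (SP). The computed value then bounds the true cost of no decision.
- The *regret* of a possibly randomized rule $\hat x$ is $\mathbb E F(\hat x,\mathbb P)-\min_xF(x,\mathbb P)$.

In [23], the distributions in $\mathcal D$ are restricted to $\Omega$. This can only lower the optimal value, so our failure results apply to that version too. Remark 1 treats validity for that version.

## 2.2 Recourse Structures

Fix a unit penalty $L>0$.

**Facility location.** Here $X=\{0,1\}^M$ and $c$ is linear. For capacities $\kappa_i\ge0$ and unit costs $T_{ij}\in[0,L]$,

$$\mathcal Q(x,\xi)=\min_{z,s\ge0}\Big\{\sum_{i,j}T_{ij}z_{ij}+L\sum_js_j:\ \sum_jz_{ij}\le\kappa_ix_i,\ \ \sum_iz_{ij}+s_j=\xi_j\Big\}.\tag{1}$$

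When the open capacity covers total demand, this equals the recourse cost in [23, Section 6.1].

**Fleets.** For nonempty compact convex sets $Y_g\subset\mathbb R^m$ and continuous convex costs $c_g$, all of which may depend on $x$,

$$\mathcal Q(x,\xi)=\min\Big\{\sum_gc_g(p_g)+L\Big\|\xi-\sum_gp_g\Big\|_1:\ p_g\in Y_g\Big\}.\tag{2}$$

**Networks.** Here $\mathcal Q(x,\xi)$ is the value of a feasible minimum-cost flow problem with linear costs and finite arc capacities. One source node has unlimited supply. There are $m$ nodes with demands $\xi_j$, at which shortage and surplus cost $L$ per unit. All other nodes have known net supplies. The data may depend on $x$.

In each case $\mathcal Q(x,\cdot)$ is convex and $L$-Lipschitz for the $\ell_1$-norm, so its oscillation on $\Omega$ is at most $LB$.

## 2.3 From Approximation to Upper Bounds

Define

$$\Delta=\frac1{LB}\max_{x\in X}\big|\mathbb E_{\mathbb P}\mathcal Q(x,\xi)-\mathbb E_{\mathbb P_0}\mathcal Q(x,\xi)\big|.$$

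The next proposition collects standard facts.

**Proposition 1.** *(a) Every radius*

$$\theta\ \ge\ B\,\mathbb E\Delta+B\sqrt{\frac1{2N}\ln\frac1{1-\beta}}\tag{3}$$

*is valid at level $\beta$. The solution of (DD-SP) has regret at most $2LB\,\mathbb E\Delta$.*

*(b) Let $L=B=1$ and $R\ge1$. Suppose that for each $\ell=1,\dots,\ell^*$ there are at most $e^{H_\ell}$ functions, with $H_\ell\ge1$, that approximate every $\mathcal Q(x,\cdot)$ on $\Omega$ within $R2^{-\ell}$, up to an additive constant. Then*

$$\mathbb E\Delta\le CR\Big(2^{-\ell^*}+N^{-1/2}\sum_{\ell\le\ell^*}2^{-\ell}\sqrt{H_\ell}\Big).$$

*Proof.* (a) As in [17], the worst-case expectation equals $\mathbb E_{\mathbb P_0}\mathcal Q+L\theta$. The Lipschitz property gives one inequality. For the other, move mass $\theta/t$ a distance $t\to\infty$ along a coordinate. Capacities are finite, so the gain tends to $L\theta$.

Thus (DD-SP) minimizes the empirical cost, which gives the regret bound. Changing one observation changes $\Delta$ by at most $1/N$, so McDiarmid's inequality gives validity.

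(b) Write each function as its first approximant, plus the differences of successive approximants, plus the final error. There are at most $e^{H_\ell+H_{\ell-1}}$ differences at level $\ell$, each of oscillation at most $CR2^{-\ell}$. Apply the maximal inequality for finitely many bounded functions [6] at each level and sum. □

## 2.4 From Encoding to Lower Bounds

Suppose $L=B=1$. We say that an instance *stores $J$ bits with margin $\gamma>0$* if there are a set $X_0\subseteq X$ and distributions $\mathbb P_b^+,\mathbb P_b^-$ on $\Omega$, for $b=1,\dots,J$, with these properties:

- **(E1)** For every $x\in X$ there is $x'\in X_0$ whose cost is no larger under any of the $\mathbb P_b^\pm$.
- **(E2)** For $x\in X_0$, we have $F(x,\mathbb P_b^\pm)=\mu_b(x)\pm(a_b+\gamma g_b(x))$, where $|g_b(x)|\le1$ and $J^{-1}\sum_b\mu_b(x)$ equals a constant $F_0$.
- **(E3)** For every $\sigma\in\{-1,1\}^J$, some $x_\sigma\in X_0$ has $g_b(x_\sigma)=\sigma_b$ for all $b$.

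**Proposition 2.** *Suppose an instance stores $J\le N$ bits with margin $\gamma$.*

*(a) Every rule has regret at least $\frac\gamma6\sqrt{J/N}$ for some $\mathbb P$.*

*(b) For some $\mathbb P$, every radius $\theta<\frac\gamma4\sqrt{J/N}$ fails with probability at least $1-256/(\gamma^2J)$.*

*Proof.* (a) We use Assouad's method [21]. Put $\lambda=\frac13\sqrt{J/N}$. Given $\tau\in\{-1,1\}^J$, draw $b$ uniformly, then a sign $s$ with mean $-\lambda\tau_b$, then $\xi$ from $\mathbb P_b^s$.

We may reveal $(b,s)$ to the rule. By (E1), we may also assume that it returns $\hat x\in X_0$. Its cost then exceeds that of $x_\tau$ by

$$\frac{\lambda\gamma}J\sum_b\big(1-\tau_bg_b(\hat x)\big).$$

If two vectors $\tau$ differ in one coordinate, the corresponding sample laws have relative entropy

$$\frac NJ\lambda\ln\frac{1+\lambda}{1-\lambda}\le\frac{3N\lambda^2}J=\frac13.$$

By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\tau$ it follows that $\mathbb E[\tau_bg_b(\hat x)]\le1/2$. The average regret is therefore at least $\lambda\gamma/2$.

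(b) Generate $(b_i,s_i,\xi_i)$ in the same way with $\lambda=0$. The optimal value of (SP) is then $F_0$. Put $S_b=\sum_{i:b_i=b}s_i$ and $\sigma_b=-\operatorname{sign}S_b$, breaking ties by fair coins. Given $(b_i)$, the vector $\sigma$ is uniform, so it is independent of $(b_i)$. We have

$$F(x_\sigma,\mathbb P_0)=\frac1N\sum_i\mu_{b_i}(x_\sigma)+\frac1N\sum_is_ia_{b_i}-\frac\gamma N\sum_b|S_b|+\zeta,\tag{4}$$

where $\zeta$ has mean zero and variance at most $1/N$ given the labels and coins.

The oscillation bound gives $|a_b|+\gamma\le1/2$. It also puts the numbers $\mu_b(x)$, for each fixed $x$, in an interval of length one. Hence the first two terms of (4) have means $F_0$ and $0$, and variances at most $1/N$. By the Efron–Stein inequality, the third has variance at most $2\gamma^2/N\le1/N$.

Since $\mathbb ES_b^2=N/J$ and $\mathbb ES_b^4\le4(N/J)^2$, Hölder's inequality gives $\mathbb E|S_b|\ge\frac12\sqrt{N/J}$. So (4) has mean at most $F_0-\frac\gamma2\sqrt{J/N}$ and variance at most $16/N$. The optimal value of (DD-SP) is at most $F(x_\sigma,\mathbb P_0)+\theta$, and Chebyshev's inequality finishes the proof. □

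# 3 Convergence Analysis

The dual of the second stage is a sum over units, and such a sum can be approximated by a few sampled terms. The number of terms needed does not depend on the number of units. All proofs in this section use the scaling $L=B=1$.

## 3.1 Fleets and Unit Commitment

In (2), choose $\kappa_g>0$ such that $\|p\|_1\le\kappa_g$ on $Y_g$. For $v\in[-1,1]^m$, let $\psi_g(v)$ be

$$\frac1{L\kappa_g}\max_{p\in Y_g}\{Lv^\top p-c_g(p)\}$$

minus its value at $v=0$. This function is 1-Lipschitz for the maximum norm.

Let $\Psi$ be a family of such functions that contains $0$. We say that $\Psi$ has *complexity* $(A,D)$, where $A\ge2$ and $D\ge1$, if for each $\delta\in(0,1]$ it contains a uniform $\delta$-net of size at most $(A/\delta)^D$.

**Theorem 1.** *Let $\Psi$ have complexity $(A,D)$, and let $R\ge1$. Suppose that for every $x$, all $\psi_g$ belong to $\Psi$ and $\sum_g\kappa_g\le RB$. Then*

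$$\mathbb E\Delta\le CR\sqrt{\frac{mD}N}\,\min\{\log(AN),\,D\log A\}^2 .$$

*Proof.* By the minimax theorem, up to an additive constant,

$$\mathcal Q(x,\xi)=\max_{v\in[-1,1]^m}\{v^\top\xi-R\,\mathbb E_\mu\psi(v)\}$$

for a probability measure $\mu$ on $\Psi$. It therefore suffices to approximate $\mathbb E_\mu\psi$ uniformly.

Let $\varepsilon=2^{-\ell}$ and $\delta_\ell=\min\{1,A\varepsilon^{1/D}\}$. There is a $\delta_\ell$-net with at most $1/\varepsilon$ elements; for $\delta_\ell=1$, take $\{0\}$. Write $\bar\psi$ for a nearest net element to $\psi$.

Draw $\psi_1,\dots,\psi_k$ from $\mu$, with $k=\lceil C\delta_\ell^2m\ell/\varepsilon^2\rceil$. By Hoeffding's inequality and a union bound, some outcome satisfies

$$\Big|\mathbb E_\mu(\psi-\bar\psi)-\frac1k\sum_i(\psi_i-\bar\psi_i)\Big|\le\varepsilon$$

on a grid of spacing $\varepsilon$. The left side is 4-Lipschitz, so it is at most $5\varepsilon$ everywhere.

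Thus $\mathbb E_\mu\psi$ is within $5\varepsilon$ of $k^{-1}\sum_i\psi_i$ plus a combination of net elements with coefficients in $[-1,1]$. Round these coefficients to multiples of $\varepsilon^2$, and round each $\psi_i$ to an $\varepsilon$-net. The total error is at most $7\varepsilon$. The logarithm of the number of possible results is at most

$$H_\ell=C\ell2^\ell+kD(\ell+\log A).$$

Apply Proposition 1(b) with $7R$ in place of $R$ and $\ell^*=\lceil\log2N\rceil$. This gives

$$\mathbb E\Delta\le CR\sqrt{\frac{mD}N}\Big(\log A+\sum_{\ell\le\ell^*}\delta_\ell(\ell+\log A)\Big).$$

The bracket is at most $C\log^2(AN)$. Beyond $\ell=D\log A$, the sequence $\delta_\ell$ decreases with ratio $2^{-1/D}$, so the bracket is also at most $C(D\log A)^2$. □

**Unit commitment.** Consider one bus and $m$ periods, with net load in $[0,W]^m$. Generator $g$ has rating $U_g$ and a linear fuel cost of at most $L$ per unit. Its commitment determines output bounds and ramp limits in each period, which we assume are feasible. Take $\kappa_g=mU_g$.

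After scaling, a generator is described by at most $4m$ parameters in $[0,1]$, and its constraint matrix is totally unimodular. Changing the right-hand side by $\delta$ in the maximum norm therefore moves an optimal solution by at most $m\delta$ [20, Theorem 10.5]. Consequently, changing all parameters by at most $\delta$ changes $\psi_g$ by at most $2(2m+1)\delta\le6m\delta$.

The family thus has complexity $(7m,4m)$. With $R=\max\{1,\sum_gU_g/W\}$, Theorem 1 gives

$$\mathbb E\Delta\le \frac{CRm}{\sqrt N}\min\{\log(2mN),\,m\log2m\}^2 .$$

The number of generators does not appear.

## 3.2 Facility Location

Here no bound on total capacity is needed. Fix $x$, and write $\kappa_i$ for $\kappa_ix_i$.

**Lemma 1.** *There are capacities $\kappa_i'\le\kappa_i$, with $\sum_i\kappa_i'\le m$, that give the same recourse cost on $\Omega$.*

*Proof.* For each site $j$, collect capacity in increasing order of $T_{ij}$ until one unit is collected or none remains. Let $\kappa_i^j$ be the amount taken from facility $i$, and put $\kappa_i'=\max_j\kappa_i^j$.

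Among optimal plans, choose one with the least total load in excess of $\kappa'$. Suppose facility $i$ exceeds $\kappa_i'$ and ships to $j$. Then $\kappa_i^j<\kappa_i$. Hence site $j$ collected a full unit, all at cost at most $T_{ij}$.

Total load is at most one, and facility $i$ carries more than $\kappa_i^j$. So some facility $i'$ carries less than $\kappa_{i'}^j$. Moving a little of the shipment to $j$ from $i$ to $i'$ reduces the excess without raising the cost, a contradiction. □

Linear programming duality now gives

$$\mathcal Q(x,\xi)=\max_{v\in[0,1]^m}\{v^\top\xi-\phi(v)\},\qquad\phi(v)=\sum_i\kappa_i'\max_j(v_j-T_{ij})_+.\tag{5}$$

The function $\phi$ is nondecreasing and $m$-Lipschitz for the maximum norm. It also satisfies $\phi(u\vee v)\le\phi(u)+\phi(v)$, where $\vee$ is the coordinatewise maximum.

**Lemma 2.** *Let $V\subset[0,1]^m$ be finite and nonempty, with $\phi\le1$ on $V$. For each integer $r\ge1$ there is $u\in[0,1]^m$ with $\phi(u)\le2r$ such that every $v\in V$ exceeds $u$ in at most $2m/(r+1)$ coordinates.*

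*Proof.* Consider a zero-sum game. One player picks $r$ elements of $V$, with coordinatewise maximum $U$. The other picks $v\in V$ and receives $|\{j:v_j>U_j\}|$.

Against any mixed strategy for $v$, the first player can draw $r$ independent copies of $v$. By symmetry, the expected payoff is then at most $m/(r+1)$. The minimax theorem gives a random $U$ that achieves this bound against every $v$. It always satisfies $\phi(U)\le r$.

Let $u_j$ be a median of $U_j$. If $v_j>u_j$, then $v_j>U_j$ with probability at least $1/2$, which proves the count. For each facility $i$, the coordinate maximizing $(u_j-T_{ij})_+$ satisfies $U_j\ge u_j$ with probability at least $1/2$. Hence $\phi(u)\le2\,\mathbb E\phi(U)\le2r$. □

**Proposition 3.** *Let $\varepsilon=2^{-\ell}$ and $d'=m\min\{m,\log2M\}$. There is a family of at most*

$$\exp\big(Cd'\varepsilon^{-2}\log(2m)\log^2(2m/\varepsilon)\big)$$

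*functions that approximates every $\mathcal Q(x,\cdot)$ within $C\varepsilon\log2m$ on $\Omega$.*

*Proof.* Let $\Gamma\subset[0,1]^m$ be the grid of spacing $\varepsilon/m$. It has $G=m/\varepsilon+1$ values per coordinate. Put $V=\{v\in\Gamma:\phi(v)\le1\}$.

*Step 1: it suffices to approximate $\phi$ on $V$.* Suppose $\tilde\phi$ is nondecreasing on $\Gamma$ and within $\varepsilon'$ of $\phi$ on $V$. We claim that $\max_{v\in\Gamma}\{v^\top\xi-\tilde\phi(v)\}$ is within $\varepsilon+\varepsilon'$ of $\mathcal Q(x,\xi)$.

A maximizer in (5) has $\phi\le1$, because $\mathcal Q\ge0$ and $\|\xi\|_1\le1$. Rounding it down to $\Gamma$ gives the lower estimate.

The upper estimate is immediate for $v\in V$. For $v\in\Gamma\setminus V$, a monotone grid path from $0$ to $v$ contains a point of $V$ with $\phi>1-\varepsilon$. Hence $v^\top\xi-\tilde\phi(v)\le\varepsilon+\varepsilon'$, which proves the claim.

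*Step 2: layers.* Call a pair $(i,t)$ with $t\in[0,1]$ an atom, and give the atoms of facility $i$ the measure $\kappa_i'\,dt$. Say that $v$ *covers* $(i,t)$ if $v_j>T_{ij}+t$ for some $j$. Then $\phi(v)$ is the measure of the atoms covered by $v$.

Let $a^*=\lceil\log2m\rceil$. For $0\le a\le a^*$, let $u^a$ be the coordinatewise maximum of the vectors from Lemma 2 for $r=1,2,4,\dots,2^a$. Put $u^{-1}=0$. Layer $a$ consists of the atoms covered by $u^a$ but not by $u^{a-1}$. Its mass is $\nu_a\le4\cdot2^a$. Every $v\in V$ satisfies $v\le u^{a^*}$, so it covers no atom outside the layers.

An atom of layer $a$ can be covered only through a coordinate with $v_j>u_j^{a-1}$. For $v\in V$, there are at most $4m/2^a$ such coordinates. The elements of $V$ therefore cover at most $(1+mG)^{4m/2^a}$ different subsets of layer $a$.

*Step 3: sampling.* From each layer of positive mass, draw $k$ independent atoms and give each the weight $\nu_a/k$. Each subset counted above has mass at most one. By Bernstein's inequality, its mass is estimated with error above $\varepsilon$ with probability at most

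$$2\exp\big(-k\varepsilon^2/(12\cdot2^a)\big).$$

Since $2^a\le4m$, taking $k=\lceil Cm\varepsilon^{-2}\log(2m/\varepsilon)\rceil$ ensures that each layer has a sample accurate for all these subsets.

Round each $\nu_a$ down to a multiple of $\varepsilon$. Let $\tilde\phi(v)$ be the resulting weight of the sampled atoms covered by $v$. Step 1 applies with $\varepsilon'=2(a^*+1)\varepsilon$.

*Step 4: counting.* On $\Gamma$, an atom is determined by the positions of its $m$ thresholds among the grid values. There are at most $G^m$ such types. There are also at most $MmG$ types, because for fixed $i$ all positions are nondecreasing in $t$.

The function $\tilde\phi$ is specified by at most $(a^*+1)k$ types and $a^*+1$ rounded masses, each at most $16m$. This gives the stated count. □

**Theorem 2.** *For facility location, let $d=\min\{M,m\log2M,m^2\}$. For all capacities, costs and distributions,*

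$$\mathbb E\Delta\le\frac C{\sqrt N}\min\big\{\sqrt d\,\log^4(2dN),\ m^4\big\}.$$

*Substituting this bound in Proposition 1(a) gives a valid radius and a regret bound.*

*Proof.* There are $2^M$ decisions, so $\mathbb E\Delta\le C\sqrt{M/N}$. If $d\ne M$, then $d=d'\ge m$. In that case, combine Propositions 1(b) and 3 with $\ell^*=\lceil\log2N\rceil$.

For the bound $m^4$, note that (1) is a fleet whose functions $\max_j(v_j-T_{ij})_+$ have complexity $(2,m)$. Lemma 1 allows $R=m$ in Theorem 1. □

**Remark 1.** Suppose all $T_{ij}\ge L_0>0$, and restrict $\mathcal D$ to $\Omega$ as in [23]. Then (3), multiplied by $L/L_0$, is still a valid radius. To see this, move all observations toward the upper corner of $\Omega$. Each unit of transport raises the expected cost by at least $L_0$. Either the budget is used up, or all mass reaches the corner, where $\mathcal Q(x,\cdot)$ is largest.

# 4 Lower Bound for Facility Location

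To match Theorem 2, an instance must store nearly $d$ bits. Each bit must be able to change a substantial fraction of the total cost, although a single demand site contributes little. We therefore use a code in which each bit can be read in many disjoint places.

## 4.1 A Code Read Along Lines

Let $q\ge4$ be a power of two. Call $S\subseteq\mathbb F_q^s$ *interpolating* if every function $S\to\mathbb F_q$ extends to a polynomial of total degree at most $q-2$. The set of unit vectors is interpolating. So is $H^s$, for any $H\subseteq\mathbb F_q$ with

$$|H|=\lfloor(q-2)/s\rfloor+1\ge(q-1)/s.$$

A *punctured line* through $b$ is an affine line through $b$ with $b$ removed. These lines partition $\mathbb F_q^s\setminus\{b\}$ into $n_L=(q^s-1)/(q-1)\ge q^{s-1}$ sets of size $q-1$.

**Lemma 3.** *Let $S$ be interpolating and $\sigma\in\{-1,1\}^S$. There is a word $w:\mathbb F_q^s\to\{0,1\}$ whose sum over any punctured line through $b\in S$ is odd exactly when $\sigma_b=1$.*

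*Proof.* Take a polynomial $f$ of degree at most $q-2$ with $f(b)=1$ when $\sigma_b=1$ and $f(b)=0$ when $\sigma_b=-1$. Since $\sum_{t\in\mathbb F_q}t^e=0$ for $0\le e\le q-2$, it sums to zero on every line. In characteristic two, its sum over a punctured line through $b$ is therefore $f(b)$. Compose $f$ with an $\mathbb F_2$-linear map $\mathbb F_q\to\mathbb F_2$ that sends $1$ to $1$. □

To convert parity into cost, let $\chi(j)=j\bmod2$ and define

$$h_\pm(j)=\frac{j^2\pm\chi(j)}{4q},\qquad j=0,\dots,q-1.$$

The increments of each of these functions are nondecreasing and lie in $[0,1/2]$.

## 4.2 The Instance

We use two published results.

- **Induced matchings** [1]. There are graphs on at most $n$ vertices whose edges split into at least $n^{1-o(1)}$ induced matchings, each of size $r\ge n^{1-o(1)}$. A matching is induced if no other edge joins two of its endpoints. Orienting the edges and making two copies of the vertex set gives a bipartite graph with the same property. Call its sides $U$ and $V$.
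- **Routing** [4]. For $n$ a power of two, there is a directed acyclic graph with $2n$ sources (inputs), $2n$ sinks (outputs), and $O(n\log n)$ vertices and edges. Every one-to-one assignment of some inputs to outputs is realized in it by vertex-disjoint paths.

Suppose $q^s\le r$. Keep $t$ of the matchings, $E_1,\dots,E_t$. Keep $q^s$ edges in each, and index them by $\mathbb F_q^s$. Give each $v\in V$ two inputs $v^0,v^1$ of the routing graph. Reserve $n_L$ disjoint *blocks* of $q-1$ outputs.

The *ordinary* demand sites are the vertices of the routing graph. There is also one *control* site for each $u\in U$ and one for each routing edge. Set $L=1$. The facilities are listed below, and all unlisted unit costs equal $1$.

| Facility | Capacity | Opening cost | Unit costs |
|---|---|---|---|
| Memory $(u,\omega)$, for $u\in U$ and $\omega\in\{0,1\}^t$ | 2 | 1 | $0$ to the control site of $u$, and to $v^{\omega_l}$ whenever $uv\in E_l$ |
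| Link, one per routing edge | 1 | 0 | $0$ to its control site and its two endpoints |
| The $j$th of $q-1$ facilities of a block | 1 | 0 | $h_+(j)-h_+(j-1)$ to each output of the block |
| One backup | $B$ | 0 | $1/2$ to every ordinary site |

All demands lie in $[0,2]$.

**Proposition 4.** *Let $S\subseteq\mathbb F_q^s$ be interpolating. For each $J\le t|S|$, this instance, rescaled to $B=1$, stores $J$ bits with margin $\gamma=n_L/(8qB)$, where $B$ is the diameter before rescaling.*

*Proof.* *The distributions.* Bits are indexed by pairs $(l,b)$ with $l\le t$ and $b\in S$. Fix such a pair, and let $u_zv_z$ be the edge of $E_l$ indexed by $z$.

Draw bits $\eta_z$, for $z\ne b$, uniformly subject to a parity condition on each punctured line through $b$. All parities are even for $\mathbb P^+_{l,b}$ and odd for $\mathbb P^-_{l,b}$. Route the inputs $v_z^{\eta_z}$ along disjoint paths, so that each punctured line fills one block. Set the demands as follows.

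- An ordinary site has demand $1$ if it is on a path, and $0$ otherwise.
- The control site of a link has demand $0$ if the link is on a path, and $1$ otherwise.
- The control site of $u$ has demand $1$ if $u=u_z$ for some $z\ne b$, and $2$ otherwise.

*Property (E1).* Let $X_0$ consist of the decisions that open all free facilities and exactly one memory facility for each $u$. Opening a free facility never hurts. If no memory facility of $u$ is open, opening one costs $1$ and saves at least $1$ at its control site.

If several are open, close one, which saves $1$. Another can take over its shipment to the control site of $u$, because that site demands at most $2$. In total, at most two units of other shipments are displaced. Each can be supplied by the backup, or left unmet, at an extra cost of at most $1/2$. These changes of decision do not depend on the scenario, so (E1) holds.

*The second-stage cost.* Let $x\in X_0$, and let $w(z)$ be the bit $\omega_l$ of the open facility at $u_z$. Some optimal plan serves every control site fully from its own facility. Indeed, doing so saves $1$ per unit, and displacing another shipment costs at most $1$ per unit.

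Among the memory facilities and links, spare capacity then remains only at the $u_z$ and on the paths, one unit at each. Since $E_l$ is induced, the only ordinary site with positive demand that $u_z$ can serve for free is the start of its own path. It can do so exactly when $\eta_z=w(z)$.

Each path has one more site than it has links. If $\eta_z=w(z)$, the whole path is served for free. Otherwise, it needs one more unit, either from its block or from elsewhere at cost at least $1/2$. If a block has $j$ such deficient paths, their cost is at least $h_+(j)$. This is attained when the block serves their outputs and each of their links serves its tail. Hence

$$\mathcal Q(x,\xi)=\sum_\Lambda h_+(j_\Lambda),\qquad j_\Lambda=|\{z\in\Lambda:\eta_z\ne w(z)\}|,$$

where $\Lambda$ runs over the punctured lines through $b$.

*Properties (E2) and (E3).* Since $q-1\ge3$, the bits $\eta_z$ on a line are uniform and pairwise independent. Thus $\mathbb Ej_\Lambda^2$ is a constant.

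Let $\chi_\Lambda$ be the parity of $\sum_{z\in\Lambda}w(z)$. The parity of $j_\Lambda$ is $\chi_\Lambda$ under $\mathbb P_{l,b}^+$ and $1-\chi_\Lambda$ under $\mathbb P_{l,b}^-$. All decisions in $X_0$ have the same opening cost. Therefore, before rescaling,

$$F(x,\mathbb P_{l,b}^\pm)=F_0\pm\frac{n_L}{8q}\,g_{l,b}(x),\qquad g_{l,b}(x)=\frac1{n_L}\sum_\Lambda(2\chi_\Lambda-1),$$

with $F_0$ independent of $x$, $l$ and $b$. This proves (E2) for any $J$ of the pairs.

Each $u$ meets at most one edge of each $E_l$. So a decision in $X_0$ can hold an arbitrary word on every matching simultaneously, and Lemma 3 gives (E3). □

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there is $d_0$ with the following property. Let $d=\min\{M,m\log2M,m^2\}\ge d_0$. There is a facility location instance with $M$ candidates and $m$ sites such that, for every $N\ge d$:*

*(a) every rule has regret at least $LB\,d^{1/2-\epsilon}/\sqrt N$ for some $\mathbb P$;*

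*(b) for some $\mathbb P$, every radius $\theta\le B\,d^{1/2-\epsilon}/\sqrt N$ fails with probability at least $1-8d^{2\epsilon-1}$.*

*Proof.* Put $k=\min\{M,m\}$. Then

$$k\le d\le k\min\{k,\log2M\},$$

so $k\to\infty$ as $d\to\infty$. Fix an integer $s>2/\epsilon$.

The instance has $O(n\log n)$ sites and non-memory facilities. Choose a power of two $n\le k/4$, of order $k/\log k$, so that both counts are at most $k/2$.

Let $t$ be the smaller of $\lfloor\log(M/(2n))\rfloor$ and the number of available matchings. There are then at most $n2^t\le M/2$ memory facilities. Since

$$\log2M\le(2+\log4n)\,\lfloor\log(M/(2n))\rfloor,$$

we have $t\ge k^{-o(1)}d/k$. Pad the instance with facilities of capacity zero and sites with $W_j=0$. Then $B\le2k$.

Let $q$ be the largest power of two with $q^s\le r$, and take $S=H^s$. Then $q=k^{1/s-o(1)}$ and $|S|=k^{1-o(1)}$. With $J=\min\{\lfloor d\rfloor,t|S|\}$, Proposition 4 gives

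$$\gamma\sqrt J\ \ge\ \frac{q^{s-2}}{16k}\sqrt J\ \ge\ k^{-2/s-o(1)}\sqrt d\ \ge\ 6\,d^{1/2-\epsilon}$$

for large $d$. Proposition 2 completes the proof. □

# 5 Network Recourse

Theorem 2 gives a root-$N$ rate for fixed $m$, however many facilities there are. We now show that this fails when flow may pass through intermediate nodes.

The construction rests on one observation. Join two layers of nodes by unit-capacity perfect matchings of costs $0,1,2,\dots$. The total flow then determines which matching is marginal, and a small additional flow follows that matching. In this way, $m$ demands can select one of $K^m$ routings.

## 5.1 The Layered Network

Fix an integer $K\ge1$, a point $z_0\in\mathbb F_q^s$, and affine bijections $A_{i,k}$ of $\mathbb F_q^s$ for $1\le i\le m$ and $0\le k<K$. For $\alpha\in\{0,\dots,K-1\}^m$, put

$$b_\alpha=(A_{m,\alpha_m}\circ\dots\circ A_{1,\alpha_1})^{-1}(z_0).$$

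The network has a source, a sink with demand $q^s$, the $m$ demand nodes, and layers $0,\dots,m$. Each layer is a copy of $Z=\mathbb F_q^s\times\{+,-\}$. All arcs have capacity one. For each $k=0,\dots,2mK-1$, include the following *arcs of index $k$*:

1. an arc of cost $k+1$ from the source to each node of layer $0$;
2. an arc of cost $k$ from each $(z,\rho)$ in layer $i-1$ to $(A_{i,\,k\bmod K}\,z,\rho)$ in layer $i$, except that the sign $\rho$ is reversed when $i=m$ and $k\ge K$;
3. an arc of cost $k$ from each node of layer $i\ge1$ to demand node $i$.

For each sign $\rho$ and each punctured line $\Lambda$ through $z_0$, add a *collector* node. It receives an arc of cost zero from each node of $\Lambda\times\{\rho\}$ in layer $m$. It sends $q-1$ parallel arcs to the sink, whose costs are the increments of $h_\rho$. The two nodes $(z_0,\pm)$ of layer $m$ are joined directly to the sink at cost zero.

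A first-stage decision is a word $w:\mathbb F_q^s\to\{0,1\}$. In layer $0$, it places supply $w(z)$ at $(z,+)$ and supply $1-w(z)$ at $(z,-)$. Finally, set $L=6m^2K$ and $W_j=2K|Z|$.

**Proposition 5.** *Suppose the points $b_\alpha$ are distinct and form an interpolating set. For each $J\le K^m$, there are a set $X$ of words and a cost $c$ for which the rescaled instance stores $J$ bits with margin*

$$\gamma\ge\frac1{96\,m^3K^2q^2}.$$

*Proof.* *The scenarios.* Given $\alpha$, put $n_m=\alpha_m$ for the sign $+$ and $n_m=\alpha_m+K$ for the sign $-$. Choose $n_{m-1},\dots,n_1\in\{0,\dots,K-1\}$ successively so that

$$y_i:=n_i+\dots+n_m\equiv\alpha_i\pmod K.$$

Then $y_i<2mK$. Let $\mathbb P_\alpha^\pm$ be the point mass at $\xi_\alpha^\pm=|Z|\,(n_1,\dots,n_m)$.

*A feasible flow.* Saturate the source arcs of index below $y_1$, the arcs into layer $i\ge1$ of index below $y_i$, and the arcs into demand node $i$ of index below $n_i$. Each index defines a bijection between consecutive layers. This flow is therefore balanced at every layer node, and it meets the $m$ demands.

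The arcs of index $y_i$ into layer $i$, for $i=1,\dots,m$, partition the layer nodes into paths. Send each first-stage supply along its path and on to the sink, using the cheapest arcs out of each collector. Leave all other arcs empty.

*Optimality.* We exhibit node prices. For each path, let $\pi\in[0,1/2]$ be the cost of the most expensive arc used by its collector. Put $\pi=0$ if that collector uses no arc or the path ends at $(z_0,\pm)$. Let $V_0=y_1+1$ and $V_i=V_{i-1}+y_i$. Assign the following prices:

- $0$ at the source and $V_m$ at the sink;
- $V_i-\pi$ at the node of a path in layer $i$, and $V_m-\pi$ at its collector;
- $V_i+n_i-1$ at demand node $i$.

The price increase along a source arc lies in $[y_1+\frac12,\,y_1+1]$. Along an arc into layer $i\ge1$, it lies in $[y_i-\frac12,\,y_i+\frac12]$, and it equals $y_i$ on the arcs of index $y_i$. Along an arc into demand node $i$, it lies in $[n_i-1,\,n_i-\frac12]$.

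So the price increase is at least the cost on each saturated arc, and at most the cost on each empty arc. The same holds for the remaining arcs by the choice of $\pi$. All prices lie in $[0,L]$, so neither shortage nor surplus is profitable. By complementary slackness, the flow is optimal.

*The margin.* The total first-stage supply is always $q^s$. Hence only the costs of the arcs leaving the collectors depend on $w$.

Affine bijections preserve lines, so the collectors read the punctured lines through $b_\alpha$. Let $j$ be the sum of $w$ over one such line. Its two collectors have total cost

$$h_+(j)+h_-(q-1-j)\ \text{ at }\xi_\alpha^+,\qquad h_-(j)+h_+(q-1-j)\ \text{ at }\xi_\alpha^-.$$

Since $q-1$ is odd, half the difference of these costs is $(2\chi(j)-1)/(4q)$.

Keep $J$ of the indices $\alpha$. Let $X=X_0$ contain one word $w_\sigma$ from Lemma 3 for each $\sigma\in\{-1,1\}^J$. Then

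$$\tfrac12\big(\mathcal Q(w_\sigma,\xi_\alpha^+)-\mathcal Q(w_\sigma,\xi_\alpha^-)\big)=a_\alpha+\frac{n_L}{4q}\sigma_\alpha,$$

with $a_\alpha$ independent of $\sigma$. Choose $c(w_\sigma)$ so that all decisions have the same average total cost over the $2J$ scenarios. Properties (E1)–(E3) now hold. Dividing $n_L/(4q)$ by $LB=24m^3K^2q^s$ gives the margin. □

## 5.2 The Convergence Rate

**Theorem 4.** *(a) For $m\ge5$, every convex $L$-Lipschitz recourse function satisfies $\mathbb E\Delta\le C_mN^{-2/m}$, where $C_m$ depends only on $m$.*

*(b) For all $m$ and $N$, there is an instance with network recourse, a binary first-stage set and a suitable first-stage cost, on which every rule has regret at least*

$$c_0\,LB\,m^{-3}N^{-2/m}$$

*for some $\mathbb P$. Moreover, for some $\mathbb P$, every radius $\theta\le c_0Bm^{-3}N^{-2/m}$ fails with probability at least $1-Cm^6N^{4/m-1}$.*

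*(c) For fixed $m$ and $\epsilon>0$, there are such instances with $O(N^{1+1/m})$ arcs for which both lower bounds have order $N^{-2/m-\epsilon}$. The failure probability is at least $1-O(N^{4/m+2\epsilon-1})$.*

*Proof.* (a) This part is classical. Uniformly bounded, 1-Lipschitz convex functions on a cube have uniform $\varepsilon$-entropy at most $C_m\varepsilon^{-m/2}$ [7]. Rescale $\Omega$ to a cube, and apply Proposition 1(b) with $2^{\ell^*}$ of order $N^{2/m}$.

(b) Take $K=\lceil N^{1/m}\rceil\le2N^{1/m}$ and $J=N$. Let $q=4$ and $s=K^m$, and index the coordinates of $\mathbb F_4^s$ by $\mathbb Z_K^m$. Let $A_{i,k}$ permute the unit vectors $e_\alpha$ by subtracting $k$ from the $i$th entry of $\alpha$.

With $z_0=e_0$, we get $b_\alpha=e_\alpha$, and these points form an interpolating set. Propositions 5 and 2 give the result.

(c) Keep $K$ and $J$, and fix a multiple $s$ of $m$ with $2/s\le\epsilon$. Let $q\ge4$ be the least power of two with $(q-1)/s\ge K^{m/s}$. Then $q=O(N^{1/s})$, and $H^{s/m}$ contains $K$ distinct vectors $u_0,\dots,u_{K-1}$.

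Split the coordinates into $m$ equal groups, and let $A_{i,k}$ add $u_k$ to group $i$. With $z_0=0$, the points $b_\alpha=(u_{\alpha_1},\dots,u_{\alpha_m})$ are distinct elements of $H^s$. The margin is at least of order $N^{-2/m-2/s}$, and the network has $O(Kq^s)=O(N^{1+1/m})$ arcs. Apply Proposition 2. □

In particular, with at most $2^m$ observations, no method can guarantee regret below $c_0LB/(4m^3)$ on all such instances.

# 6 Summary

The root-$N$ value of data proposed in [23] can hold independently of problem size, but this depends on the structure of the second stage. With bounded demands and penalized shortages, it holds for facility location and for fleets of bounded complexity and total capacity, at the price of a polynomial factor in the dimension. For facility location, the effective dimension is $\min\{M,m\log2M,m^2\}$, up to subpolynomial factors and powers of $\log N$. For networks of unrestricted size with $m\ge5$ random demands and general binary first stages, the rate is $N^{-2/m}$, and no other data-driven method improves it.

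The lower bounds are worst-case statements with discrete first-stage decisions, and the hard networks grow with $N$. We have not determined the exact subpolynomial factors for facility location, or the optimal rates for continuous first stages and for planar networks.
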